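# Forgetting leaks information: The memory of simulatable sum auditors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online auditor receives `sum` queries about $n$ private real values and either answers each one exactly or denies it. The standard simulatable auditors keep a record of all answered queries. We ask how many bits an auditor must keep in order to protect privacy and also, with probability $3/4$, answer $T$ uniformly random queries without a denial. The answer depends on which form of simulatability is required. For deterministic or public-coin auditors under classical compromise, it is $T^2$ up to logarithmic factors, whenever $n\ge 2T+8$. With secret coins it drops to $T^{3/2}$, again up to logarithmic factors. This holds under classical compromise for $T\le cn^{2/3}$. It also holds under probabilistic compromise, with i.i.d. logconcave data and fixed privacy parameters, for $T\le c\sqrt n$. Both lower bounds are unconditional, and they apply even to auditors that have unlimited time and may inspect the data.

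*Keywords:* Auditing; Simulation paradigm; Space lower bounds

> "*Those who cannot remember the past are condemned to repeat it.*"
> [George Santayana]

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be a vector of private real numbers. A `sum` query is a vector $q\in\{0,1\}^n$, and its answer is $\langle q,X\rangle$. Queries $q_1,\dots,q_T$ arrive one at a time, and an auditor decides which of them can be answered safely. Kenthapadi, Mishra and Nissim [17] showed that these decisions can themselves disclose data. Their remedy is to make the auditor *simulatable*, so that an attacker could have produced the decisions alone.

They present two simulatable `sum` auditors. One is the deterministic linear-algebra auditor going back to [8], which prevents any $x_i$ from being determined. The other is randomized, and keeps the posterior of every $x_i$ close to a logconcave prior. Both work from the matrix of answered queries, which has up to $nT$ entries. Section 4.2 of [17] orders auditors by the information they consult, and observes that more information permits longer query sequences. In this paper we measure that information in bits.

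A small example shows why something must be kept. An attacker asks for $x_1+x_2$ and $x_3+x_4$. Much later, among many unrelated queries, he asks for $x_1+x_3$ and $x_2+x_4+x_5$. The second pair reshuffles the first and adds one individual, so the four answers reveal $x_5$. To stop him, the auditor must recognize that a combination of new queries nearly repeats a combination of old ones. There are exponentially many such combinations, and each query on its own can look uniformly random. We show that *an auditor with too little memory cannot tell a reshuffled past from a fresh random workload*.

### 1.1. Contributions

Following Nabar et al. [21], we measure utility by the time to the first denial on random queries. An auditor is *$T$-useful* if it answers all of $T$ independent uniform queries with probability at least $3/4$. For constant privacy parameters, we obtain the following bounds on the memory of $T$-useful auditors.

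| Coins | Compromise | Bits necessary | Bits sufficient | Upper bound holds for |
|---|---|---|---|---|
| none, or public | classical | $\Omega(T^2/\log^3T)$ | $O(T^2)$ | $n\ge 2T+8$ |
| secret | classical | $\Omega(T^{3/2}/\log T)$ | $O(T^{3/2}\log T\log n)$ | $T\le cn^{2/3}$ |
| secret | probabilistic, i.i.d. logconcave data | $\Omega(T^{3/2}/\log T)$ | $O(T^{3/2}\log T\log n)$ | $T\le c\sqrt n$ |

The first and last rows are the settings of the two `sum` auditors of [17] (Section 5.1 and Theorem 7.3 there).

The $T^{3/2}$ lower bound comes from a single efficient, nonadaptive attack, which works against every auditor, simulatable or not. Its analysis rests on an entropy inequality for random signed sums on the Boolean cube.

The quadratic lower bound applies in particular to auditors that are simulatable in the exact, deterministic sense of [17, Definition 4.2]. The randomized relaxation introduced in [17] is therefore polynomially stronger. Under classical compromise, with $s\le n$ bits and up to logarithmic factors, the exact notion supports $s^{1/2}$ random queries and the relaxed one supports $s^{2/3}$.

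Our secret-coin auditor looks only at the queries. It does not need to know the prior, and it takes nearly linear time per query, with no logconcave sampling. It stops answering after its first denial, although a prescribed number of denials can be tolerated at proportional cost in memory.

### 1.2. Overview of the paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the attack and the $T^{3/2}$ lower bound. Section 5 treats public coins, and Section 6 constructs the secret-coin auditor. Two analytic lemmas are proved in the appendices.

## 2. Related work

### 2.1. Online auditing

Dobkin, Jones and Lipton [12] restricted the sizes and pairwise overlaps of queries. Our auditor in Section 6 is a spectral version of that idea, in which the overlaps are never stored. Chin and Özsoyoglu [8] maintain a basis for the span of the answered queries. Nabar et al. [21] proved that such an auditor first denies a random query after $\Theta(n)$ rounds in expectation. Bhaskar et al. [4] studied exact answers on random data under a different privacy definition.

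We know of no earlier memory lower bound for `sum` auditors that may deny conservatively. Space lower bounds for differentially private algorithms, a different model, appear in [13].

### 2.2. Streaming and communication

Classical auditing resembles testing rank in a stream, for which about $T^2$ words suffice [10]. Quadratic lower bounds are known for integer matrices in the worst case [9,10] and for finding approximate null vectors [11]. Over finite fields they hold even for randomized protocols [25,26]. These results do not settle our question. An auditor works with real dependencies among $0/1$ vectors, and it may reject any atypical sequence. Indeed, Section 6 shows that a quadratic bound is false for randomized auditors. Attackers who see an algorithm's coins are studied in the white-box streaming model [1].

Several of our tools are borrowed. Hypercontractivity was used for communication lower bounds in [15,18]. The duality between entropy inequalities and Brascamp–Lieb inequalities is from [6], and the spread lemma is from [3,14]. Our sketch is assembled from those of [2,7] and is related to the Schatten norm estimators of [5]. The possibility of a square-root saving was suggested by Raz's protocol for the vector-in-subspace problem [23].

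## 3. Auditing with bounded memory

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. We assume $C\le T\le n$. The *signed form* of a query $q$ is $\sigma=2q-\mathbf 1\in\{\pm1\}^n$. We write $\mathrm{KL}$ for relative entropy in nats, and $|\cdot|$ for the Euclidean norm of a vector.

### 3.1. A formal definition

**Definition 3.1.** An *auditor with $s$ bits of memory* has a state in $\{0,1\}^s$ and a random tape $\omega$ independent of $X$. In round $t$, its decision and its next state are functions of $t$, the current state, $q_t$, $X$ and $\omega$. Its coins are *public* if the attacker is given $\omega$, and *secret* otherwise.

A deterministic auditor is a special case of a public-coin auditor. The definition does not charge for computation or for access to $X$ and $\omega$, which strengthens the lower bounds.

The auditors we construct store their coins within the stated memory, and their decisions depend only on the queries and the coins. An attacker who runs one of them himself obtains the same distribution of decisions, so they are simulatable.

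### 3.2. Privacy and utility

Answered queries determine $x_i$ exactly when their real span contains the unit vector $e_i$.

**Definition 3.2.** An auditor is *$\delta$-secure* (against classical compromise) if, for every $X$ and every attacker, the queries answered in $T$ rounds span some $e_i$ with probability at most $\delta$.

For probabilistic compromise we use the definition of [17]. The $x_i$ are drawn independently from a density $\mathcal H$. A list of queries and answers is *$(\lambda,\beta)$-safe* if, for every $i$ and every interval $I$ of prior mass at least $\beta$, the posterior and prior probabilities of $x_i\in I$ are within a factor $1+\lambda$ of each other. An auditor is *$(\lambda,\delta,\beta,T)$-private* if every attacker reaches an unsafe list within $T$ rounds with probability at most $\delta$.

**Definition 3.3.** An auditor is *$T$-useful* if it answers all of $T$ independent uniform queries with probability at least $3/4$. In the classical setting this is required for every $X$. In the probabilistic setting the probability is also over $X$.

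## 4. An example where forgetting leaks information

**Theorem 4.1.** *Suppose that a $T$-useful auditor is $\frac14$-secure, or is $(\lambda,\frac14,\beta,T)$-private for some density $\mathcal H$, some $\lambda>0$ and some $\beta\le\frac12$. Then it has at least $cT^{3/2}/\log T$ bits of memory, even if its coins are secret.*

### 4.1. Reshuffling old queries

Both lower bounds use the following layout. Let $m,w,L$ be positive integers with $2m\le T$ and $wL\le m$. The first $m$ queries, in signed form, are the rows of a matrix $A\in\{\pm1\}^{m\times n}$. The next $wL$ come from an array $B=(b_{g,l})$ of vectors in $\{\pm1\}^n$, arranged in $w$ groups of $L$. Let $B^*$ be obtained from $B$ by negating the first coordinate of every vector in group 1.

Let $\mathcal U$ be the set of vectors in $\{-1,0,1\}^m$ with exactly $w$ nonzero entries. For $u\in\mathcal U$ with nonzero entries $\varepsilon_1,\dots,\varepsilon_w$, and for $\mathbf i\in[L]^w$, put
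$$Y_{u,\mathbf i}(B)=\sum_{g=1}^w\varepsilon_g\,b_{g,i_g}.$$

**Lemma 4.2.** *If $Y_{u,\mathbf i}(B)=u^\top A$, then the queries with signed forms $A,B^*$ span $e_1$.*

**Proof.** We have $Y_{u,\mathbf i}(B^*)-u^\top A=\pm2e_1$. The coefficients of the signed queries on the left sum to zero. Hence the all-ones vector cancels when we substitute $\sigma=2q-\mathbf 1$. □

### 4.2. What the auditor can remember about a sum

Let $\nu$ be the law of the sum of $w$ independent uniform vectors in $\{\pm1\}^n$. The first lemma says that $s$ bits about $A$ carry only about $s/m$ bits about a random combination of its rows. It is proved in Appendix A.

**Lemma 4.3.** *Let $m\ge C$, $1\le w\le m/20$ and $K=cm/\ln m$. Let $A$ have any distribution $\mu$ on $\{\pm1\}^{m\times n}$, and let $\mu_u$ be the law of $u^\top A$. Then, for uniform $u\in\mathcal U$,*
$$\mathbb E_u\,\mathrm{KL}(\mu_u\|\nu)\le \mathrm{KL}(\mu\|\mathrm{uniform})/K .$$

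The second lemma says that a little information about a sum gives much less about a few of its terms. We use the hypercontractive inequalities for real functions $F$ on a Boolean cube [22, Chapter 9]:
$$\sum_S\rho^{|S|}\hat F(S)^2\le\|F\|_{1+\rho}^2\quad(0\le\rho\le1),\qquad \|F\|_p^2\le\sum_S(p-1)^{|S|}\hat F(S)^2\quad(p\ge2).\tag{1}$$

**Lemma 4.4.** *Let $k\ge0$, and let $f:\mathbb Z^n\to[0,e^k]$ satisfy $\mathbb E_\nu f\le1$. For independent uniform $b_1,\dots,b_w\in\{\pm1\}^n$, put*
$$f_j(b_1,\dots,b_j)=\mathbb E[f(b_1+\dots+b_w)\mid b_1,\dots,b_j].$$
*Then $\|f_j\|_p\le e^{k(p-1)j/w}$ for all $p\ge2$ and $0\le j\le w$.*

**Proof.** Let $\rho=(p-1)j/w$. If $\rho>1$, use $f_j\le e^k$. Otherwise view $F=f(b_1+\dots+b_w)$ as a function of a $w\times n$ sign matrix. The Fourier expansion of $f_j$ consists of the terms of $F$ with $S\subseteq[j]\times[n]$.

The function $F$ is invariant under permuting each column separately. So $\hat F(S)$ depends only on the numbers $r_1,\dots,r_n$ of elements of $S$ in the columns. Among the sets with given column counts, the fraction inside $[j]\times[n]$ is $\prod_a\binom j{r_a}/\binom w{r_a}\le(j/w)^{|S|}$. By (1),
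$$\|f_j\|_p^2\le\sum_S\rho^{|S|}\hat F(S)^2\le\|F\|_{1+\rho}^2\le e^{2k\rho}.\qquad\square$$

### 4.3. The attack

Take $L=w=\lfloor\sqrt{T/2}\rfloor$ and $m=w^2$. The attacker picks $A,u,\mathbf i$ independently and uniformly. He then picks $B$ uniformly subject to $Y_{u,\mathbf i}(B)=u^\top A$, and poses $A$ followed by $B^*$.

Such a $B$ is easy to sample. In each column $a$, he randomly permutes the $w$ nonzero values $u_rA_{ra}$ and assigns them to the vectors $\varepsilon_gb_{g,i_g}$. All other vectors of $B$ are uniform.

**Proof of Theorem 4.1.** If all $2m$ queries are answered, then $x_1$ is determined by Lemma 4.2. This is also a probabilistic breach, because a half-line of prior mass $1/2$ gets posterior mass $0$. So all the queries are answered with probability at most $1/4$.

Put $k=w/50$, and suppose for contradiction that $(s+1)/K+1\le k/20$. Fix $X$ and $\omega$. Let $M$ be the state after $A$, or a special symbol $\bot$ if some row of $A$ was denied. Whether all queries are answered is a function of $(M,B)$. Under a uniform workload, $B$ is uniform and independent of $M$. We show that under the attack the law of $(M,B)$ is within total variation distance $0.4$ of this.

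Let $f$ be the density of $u^\top A$ given $(M,u)$, with respect to $\nu$. The expected relative entropy of $A$ given $M$, with respect to the uniform law, is the entropy of $M$. This is at most $s+1$, so Lemma 4.3 gives
$$\mathbb E_{M,u}\,\mathbb E_\nu[f\ln f]\le(s+1)/K.$$
Let $f'=f\cdot\mathbf 1\{f\le e^k\}$ and $\xi=1-\mathbb E_\nu f'$. Since $f\ln f\ge-1$, we have $k\xi\le\mathbb E_\nu[f\ln f]+1$. Hence $\mathbb E_{M,u}\,\xi\le1/20$.

Given $(M,u)$, the density of $B$ with respect to the uniform law is $\Lambda(B)=\mathbb E_{\mathbf i}f(Y_{u,\mathbf i}(B))$. Define $\Lambda'\le\Lambda$ in the same way from $f'$. For uniform $B$ we have $\mathbb E\Lambda'=1-\xi$.

Two independent choices of $\mathbf i$ agree in $J\sim\mathrm{Bin}(w,1/w)$ groups. The two corresponding sums share $J$ terms, and their other terms are independent. By Lemma 4.4,
$$\mathbb E\Lambda'^2=\mathbb E_J\|f'_J\|_2^2\le\mathbb E\,e^{J/25}\le\exp(e^{1/25}-1)<1.05 .$$
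Given $(M,u)$, the distance of $B$ from uniform is therefore
$$\mathbb E(1-\Lambda)_+\le\mathbb E|1-\Lambda'|\le\sqrt{0.05+2\xi}.$$
Its average over $(M,u)$ is at most $\sqrt{0.15}<0.4$.

Averaging over $X$ and $\omega$, the attack is answered in full with probability at least $3/4-0.4>1/4$, a contradiction. Thus $s+1>K(w/1000-1)$, which is $\Omega(T^{3/2}/\log T)$. □

## 5. Simulatable auditing with public coins, classical compromise

**Theorem 5.1.** *Every $T$-useful, $\frac14$-secure auditor with public coins has at least $cT^2/\log^3T$ bits of memory. If $n\ge2T+8$, there is a deterministic simulatable auditor with $O(T^2)$ bits that is $T$-useful and $0$-secure.*

### 5.1. A deterministic auditor

**Algorithm 1** Two-window auditor.

1. Fix two disjoint sets of $T+4$ coordinates, called windows.
2. Store the restrictions of the answered queries to both windows.
3. Answer a new query if and only if, in each window, its restriction lies outside the span of the stored restrictions.

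Every nontrivial combination of answered queries is nonzero in both windows, so it is not a unit vector $e_i$. The rows of a random $T\times(T+4)$ binary matrix are dependent modulo 2 with probability at most $2^T2^{-(T+4)}=1/16$. Independence modulo 2 implies independence over the reals. Hence Algorithm 1 answers $T$ random queries with probability at least $7/8$, which proves the second part of the theorem.

### 5.2. The lower bound

An attacker who knows the coins can search for a sequence that fools the auditor. So we need only show that one such sequence exists. We use the spread lemma [3,14] in the form of [20, Theorem 1.2].

**Theorem 5.2** (See [20]). *Let $\mathbf S$ be a random subset of a finite set $\Omega$, of size at most $w$, where $w\ge2$. Suppose that $\Pr[S\subseteq\mathbf S]\le R^{-|S|}$ for all $S\subseteq\Omega$. Keep each element of $\Omega$ independently with probability $\alpha\ge C_0(\ln w)/R$, where $C_0$ is an absolute constant. Then, with probability at least $0.9$, the kept elements contain a set in the support of $\mathbf S$.*

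**Lemma 5.3.** *Let $C\le w\le n$ and $L\ge C\ln w$. Let $u\in\mathcal U$, and let $F\subseteq\mathbb Z^n$ satisfy $\nu(F)\ge\exp(-w/(1+\ln w))$. With probability at least $0.8$, a uniform $B$ has $Y_{u,\mathbf i}(B)\in F$ for some $\mathbf i$.*

**Proof.** By symmetry we may take all $\varepsilon_g=1$. Put $p=1+\ln w$, $k=w/p$ and $f=\mathbf 1_F/\nu(F)$, so that $f\le e^k$. Draw $(b_1,\dots,b_w)$ with density $f(b_1+\dots+b_w)$ relative to the uniform law.

For $J\subseteq[w]$ of size $j$, the subtuple $b_J$ has density $f_j$. By Markov's inequality and Lemma 4.4,
$$\Pr[f_j(b_J)>e^{3j}]\le e^{-3j(p-1)}\|f_j\|_p^p\le e^{-2j(p-1)}=w^{-2j}.$$
Summed over nonempty $J$, these bounds total $(1+w^{-2})^w-1\le1/2$. Condition on none of these events occurring. Then each value of $b_J$ has probability at most $2e^{3j}2^{-nj}\le(41/2^n)^j$.

The random set $\{(g,b_g):g\in[w]\}\subseteq[w]\times\{\pm1\}^n$ therefore satisfies the hypothesis of Theorem 5.2 with $R=2^n/41$. Every set in its support has its sum in $F$. Take $\alpha=C_0(\ln w)/R$, which is at most $1/2$.

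For each group, draw a Poisson number of independent uniform vectors, with mean $2\alpha2^n=82C_0\ln w$. Each pair $(g,b)$ then appears independently with probability $1-e^{-2\alpha}\ge\alpha$. So with probability at least $0.9$ we can choose one vector per group with sum in $F$. For $C$ large, the Poisson tail bound shows that with probability at least $0.9$ no group has more than $L$ vectors. Truncating or padding each group to $L$ uniform vectors gives a uniform $B$, and the lemma follows. □

**Proof of the lower bound in Theorem 5.1.** Fix $X=0$. Call a tape *bad* if, under it, the auditor answers in full some sequence of at most $T$ queries that spans $e_1$. An attacker who sees a bad tape can pose that sequence, so bad tapes have probability at most $1/4$. By usefulness, some tape that is not bad answers $T$ random queries with probability at least $1/2$. Fix this tape.

Take $m=\lfloor T/2\rfloor$, $L=\lceil C\ln m\rceil$ and $w=\lfloor m/L\rfloor$. For a state $M$, let $U_M$ be the set of matrices $A$ that are answered in full and lead to $M$. Let $V_M$ be the set of arrays $B$ such that $B^*$ is answered in full from $M$. Under uniform measures,
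$$\sum_M\Pr[U_M]\Pr[V_M]\ge1/2.$$
Hence some $M$ has both $\Pr[U_M]\ge2^{-s}/4$ and $\Pr[V_M]\ge1/4$.

Apply Lemma 4.3 to the uniform law $\mu$ on $U_M$. Some $u$ has $\mathrm{KL}(\mu_u\|\nu)\le(s+2)/K$. The support $F=\{u^\top A:A\in U_M\}$ of $\mu_u$ then satisfies $\nu(F)\ge e^{-(s+2)/K}$.

Suppose that $(s+2)/K\le w/(1+\ln w)$. Since $0.8+1/4>1$, Lemma 5.3 yields $B\in V_M$, an index vector $\mathbf i$ and $A\in U_M$ with $Y_{u,\mathbf i}(B)=u^\top A$. The auditor answers $A,B^*$ in full, so the tape is bad by Lemma 4.2. This contradiction gives
$$s+2>Kw/(1+\ln w)=\Omega(T^2/\log^3T).\qquad\square$$

## 6. Simulatable auditing with secret coins

We now match Theorem 4.1 up to logarithmic factors.

**Theorem 6.1.** *Let $T\le cn^{2/3}$ and $0<\delta\le1/4$. Algorithm 2 below is a simulatable secret-coin auditor with $O(T^{3/2}\log n\log(T/\delta))$ bits of memory. It is $T$-useful and $\delta$-secure. If also $0<\lambda,\beta\le1$ and*
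$$T\,(T+\ln(1/\delta))\le c\lambda^2\beta^2n,$$
*then it is $(\lambda,\delta,\beta,T)$-private for every logconcave density $\mathcal H$.*

### 6.1. A measure of overlap

Put $v_0=\mathbf 1/\sqrt n$ and $v_t=\sigma_t/\sqrt n$, and let $\rho_{kl}=\langle v_k,v_l\rangle$. Let $\Gamma_t$ be the square matrix, indexed by $0,\dots,T$, whose $(l,k)$ entry is $\rho_{kl}$ if $k<l\le t$ and is zero otherwise. Define
$$\Psi_t=\|\Gamma_t^\top\Gamma_t\|_F .$$
The matrices $\Gamma_t^\top\Gamma_t$ increase in the positive semidefinite order, so $0=\Psi_0\le\Psi_1\le\cdots$. Let $G_t$ be the Gram matrix of $v_0,\dots,v_t$.

**Lemma 6.2.**

1. *If $\Psi_t\le1/16$, then the eigenvalues of $G_t$ lie in $[1/2,3/2]$. Moreover, $q_1,\dots,q_t$ are linearly independent, and the orthogonal projection onto their span has diagonal entries at most $4T/n$.*
2. *For independent uniform queries, $\mathbb E\Psi_T^2\le7T^3/n^2$.*

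**Proof.** *Part 1:* We have $\|\Gamma_t\|^2\le\Psi_t$, and $G_t$ is a principal block of $I+\Gamma_t+\Gamma_t^\top$. This gives the eigenvalue bounds. The vectors $q_k=\frac{\sqrt n}2(v_k+v_0)$ are then independent and lie in the span of $v_0,\dots,v_t$. The $j$th diagonal entry of the projection onto that larger span is $a^\top G_t^{-1}a$, where $a$ lists the $j$th coordinates of $v_0,\dots,v_t$. This is at most $2(t+1)/n$.

*Part 2:* Expand $\Psi_T^2=\sum\rho_{kl}\rho_{k'l}\rho_{kl'}\rho_{k'l'}$, where the sum is over $k,k'<\min(l,l')$. At most $T^4$ terms have $k\ne k'$ and $l\ne l'$. Each has expectation $n^{-3}$, since on expanding the four inner products only the choices of a common coordinate contribute. There are at most $2T^3$ other terms. Each has expectation at most $3/n^2$, by Hölder's inequality and $\mathbb E\rho_{kl}^4\le3/n^2$. □

### 6.2. Estimating the overlap using sketches

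Let $d$ be the least power of two that is at least $CT^{3/2}$. A *probe* consists of two independent objects:

- four-wise independent uniform signs $\varepsilon=(\varepsilon_0,\dots,\varepsilon_T)$;
- a $d\times n$ CountSketch matrix $R$ [7].

Each column of $R$ has one nonzero entry. These entries are four-wise independent uniform signs, and their rows are chosen by a separate pairwise independent uniform hash function. For any $n\times n$ matrix $Y$, expanding the square gives
$$\mathbb E\langle R^\top R,Y\rangle=\operatorname{tr}Y,\qquad \operatorname{Var}\langle R^\top R,Y\rangle=\frac1d\sum_{j<j'}(Y_{jj'}+Y_{j'j})^2\le\frac2d\|Y\|_F^2.\tag{2}$$

Let $y_l=\sum_{k<l}\varepsilon_kv_k$. Before round $l$ the probe stores $Ry_l$, and in round $l$ it outputs $z_l=\langle Ry_l,Rv_l\rangle$.

A *tester* runs two independent probes and stores $S_t=\sum_{l\le t}z_lz'_l$. It *objects* in round $t$ if $|S_t|>1/64$.

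**Lemma 6.3.** *Fix a query sequence with $\Psi_{t-1}\le1/16$.*

1. *If $\Psi_t>1/16$, a tester objects in round $t$ with probability at least $1/20$.*
2. *If $\Psi_t\le2^{-10}$, it objects in round $t$ with probability at most $1/64$.*

**Proof.** Write $\Gamma=\Gamma_t$, $\Psi=\Psi_t$ and $z=(z_l)_{l\le t}$, padded with zeros. Adding a unit vector raises the norm of a Gram matrix by at most 1. So $\|G_t\|\le5/2$ by Lemma 6.2.

Condition on $\varepsilon$. By (2), $z$ has mean $\Gamma\varepsilon$. For any coefficients $a_l$,
$$\Big\|\sum_la_ly_lv_l^\top\Big\|_F^2\le\|G_t\|\sum_la_l^2|y_l|^2\le\|G_t\|^2\,T\,|a|^2 .$$
By (2) again, the covariance of $z$ is at most $\kappa I$, where $\kappa=13T/d$. Put $\eta=\kappa\sqrt T$. The choice of $d$ makes $\eta$ as small a constant as we wish.

Let $Q=\langle\Gamma\varepsilon,\Gamma\varepsilon'\rangle$. Given $\varepsilon$ and $\varepsilon'$, the vectors $z$ and $z'$ are independent. Thus $S_t=\langle z,z'\rangle$ has conditional mean $Q$ and conditional variance at most $\kappa(|\Gamma\varepsilon|^2+|\Gamma\varepsilon'|^2)+T\kappa^2$. Since $\mathbb E|\Gamma\varepsilon|^2=\operatorname{tr}\Gamma^\top\Gamma\le\sqrt T\,\Psi$, we get
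$$\mathbb E(S_t-Q)^2\le2\eta\Psi+\eta^2.\tag{3}$$

We have $\mathbb EQ^2=\Psi^2$. A linear form in four-wise independent signs has fourth moment at most three times its squared variance. Applying this in $\varepsilon'$, and then in $\varepsilon$ together with Cauchy–Schwarz, gives
$$\mathbb EQ^4\le3\,\mathbb E|\Gamma^\top\Gamma\varepsilon|^4\le9\Psi^4.$$

*Part 1:* The Paley–Zygmund inequality gives $\Pr[|Q|\ge\Psi/2]\ge1/16$. By (3), for small $\eta$,
$$\Pr[|S_t-Q|\ge\Psi/4]\le512\eta+4096\eta^2\le1/80.$$
Hence $|S_t|>\Psi/4>1/64$ with probability at least $1/20$.

*Part 2:* By (3), $\mathbb ES_t^2\le(\Psi+\eta)^2\le2^{-18}$ when $\eta\le2^{-10}$. Apply Markov's inequality. □

### 6.3. Constructing the simulatable auditor

**Algorithm 2** Sketching auditor.

1. Start $N=\lceil C\ln(T/\delta)\rceil$ independent testers.
2. In round $t$, pass $q_t$ to every tester.
3. If at least $N/30$ testers object, deny $q_t$ and all later queries. Otherwise answer $q_t$.

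For probabilistic compromise we need one more lemma, proved in Appendix B.

**Lemma 6.4.** *Let $\mathcal H$ be logconcave and $0<\lambda,\beta,\delta\le1$. Suppose that a deterministic adaptive strategy poses at most $T$ linearly independent queries, all of which are answered. Suppose also that the projection onto their span always has diagonal entries at most $\tau$, where*
$$\tau\,(T+\ln(1/\delta))\le c\lambda^2\beta^2.$$
*Then, with probability at least $1-\delta$ over $X$, every prefix of the queries and answers is $(\lambda,\beta)$-safe.*

**Proof of Theorem 6.1.** *Usefulness.* Since $T\le cn^{2/3}$, Lemma 6.2 and Markov's inequality give $\Psi_T\le2^{-10}$ with probability at least $7/8$. On such a sequence, Lemma 6.3 and Hoeffding's inequality show that each round has $N/30$ or more objections with probability at most $1/(8T)$. So all queries are answered with probability at least $3/4$.

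*Security.* Fix $X$ and the attacker's coins, and consider the queries he would pose if all were answered. This sequence does not depend on the auditor's coins. The real interaction follows it until the first denial, after which nothing is answered.

Let $t^*$ be the first round of this sequence with $\Psi_{t^*}>1/16$, if there is one. By Lemma 6.3 and Hoeffding's inequality, the auditor stops at or before round $t^*$ with probability at least $1-\delta/2$. In that case, or if there is no such round, the projection onto the answered queries has diagonal entries at most $4T/n<1$. Their span therefore contains no $e_i$.

*Privacy.* Fix the attacker's coins. Consider the strategy that follows him, with every query answered, and halts just before round $t^*$. Lemma 6.4 applies to this strategy with $\tau=4T/n$ and failure probability $\delta/2$. Except with a further probability $\delta/2$, the queries actually answered form a prefix of it. Conditioning on the decisions does not change the posterior, because they depend only on the queries and on coins independent of $X$.

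The memory bound is verified next. □

### 6.4. Memory and running time

The vector $\sqrt n\,Ry_l$ consists of $d$ integers of $O(\log n)$ bits each. The number $n^2S_t$ is also an integer of $O(\log n)$ bits. The signs and the hash function are given by polynomials of constant degree over a binary field, with $O(\log n)$-bit seeds [2]. The total memory is $O(Nd\log n)$ bits, as claimed. Since $d=O(n)$, a query costs $O(n\log(T/\delta))$ integer and field operations on $O(\log n)$-bit words.

**Remark.** A denial reveals nothing about the data, but it does reveal something about the coins, and linear sketches can be attacked through such feedback [16]. This is why Algorithm 2 stops.

It can instead discard each of the first $\Delta$ denied queries without updating its testers, and stop only at the next denial. For fixed $X$ and attacker's coins, the tested sequences are determined by the set of denied rounds, which has at most $(T+1)^\Delta$ possibilities. A union bound over these sets and over the rounds shows that $N=O((\Delta+1)\log T+\log(1/\delta))$ testers keep $\Psi\le1/16$ on the answered queries with probability $1-\delta/2$. Lemma 6.4 is then applied with the auditor's coins fixed as well.

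## 7. Conclusions and future directions

In the ranges considered, the audit log for `sum` queries can be compressed to a size almost independent of the number of individuals, but it must grow faster than the number of queries. Under classical compromise, the exponent is $2$ when the attacker knows the auditor's coins and $3/2$ when he does not.

Several questions remain, in addition to the logarithmic gaps. We do not know the optimal secret-coin memory beyond $T\approx n^{2/3}$, or beyond $T\approx\sqrt n$ for probabilistic compromise. The proof of Theorem 5.1 fixes the data set, so it does not give a quadratic bound under probabilistic compromise for auditors that use previous answers. Finally, our lower bounds concern the time to the first denial. It would be interesting to know whether an auditor that may deny a constant fraction of random queries can use less memory.

## Appendix A. Proof of Lemma 4.3

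We prove that, for all nonnegative functions $\varphi_u$ on $\mathbb Z^n$ and uniform $A$,
$$\mathbb E_A\prod_{u\in\mathcal U}\varphi_u(u^\top A)^{K/|\mathcal U|}\le\prod_{u\in\mathcal U}(\mathbb E_\nu\varphi_u)^{K/|\mathcal U|}.\tag{4}$$
This implies the lemma. Indeed, take $\varphi_u=d\mu_u/d\nu$ and let $\Phi(A)$ be the product on the left. The variational inequality for relative entropy gives
$$K\,\mathbb E_u\mathrm{KL}(\mu_u\|\nu)=\mathbb E_\mu\ln\Phi\le\mathrm{KL}(\mu\|\mathrm{uniform})+\ln\mathbb E_A\Phi,$$
and the last term is at most zero by (4).

It suffices to prove (4) for $n=1$. For larger $n$, fix all columns but the last and apply the one-column case. This replaces each $\varphi_u$ by its average over the last coordinate, and induction on $n$ finishes the argument.

So let $a\in\{\pm1\}^m$ be uniform. We may normalize $\mathbb E_\nu\varphi_u=1$ for every $u$. Put $p=2K$ and
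$$G(a)=\mathbb E_u\sqrt{\varphi_u(\langle u,a\rangle)}.$$
By the inequality of arithmetic and geometric means, it is enough to show that $\mathbb EG^p\le1$.

Write $\sqrt{\varphi_u(\langle u,a\rangle)}=\theta_u+h_u(a)$, where $\mathbb E_ah_u=0$. Put
$$h=\mathbb E_uh_u,\qquad \eta^2=\mathbb E_u\|h_u\|_2^2=1-\mathbb E_u\theta_u^2,\qquad \gamma=1-\eta^2/2\ge1/2.$$
Since $\mathbb E_u\theta_u\le\sqrt{1-\eta^2}\le\gamma$, we have $0\le G\le\gamma+h$. We may assume $\eta>0$.

*Step 1: The Fourier weights of $h$.* Write $W_r(F)=\sum_{|S|=r}\hat F(S)^2$ and $u^S=\prod_{k\in S}u_k$. The function $h_u$ is symmetric in the $w$ variables $u_ka_k$ with $u_k\ne0$. Hence $\hat h_u(S)=\alpha_{u,|S|}\,u^S$ for some numbers $\alpha_{u,r}$, and
$$\|h_u\|_2^2=\sum_{r=1}^w\binom wr\alpha_{u,r}^2.$$
For $|S|=r$, the functions $u\mapsto u^S$ are orthogonal, with squared norm $\binom wr/\binom mr$. Bessel's inequality gives $W_r(h)\le\mathbb E_u\alpha_{u,r}^2\cdot\binom wr/\binom mr$. Therefore $\sum_{r=1}^w\binom mrW_r(h)\le\eta^2$. By Cauchy–Schwarz, every function $F$ satisfies
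$$(\mathbb E[hF])^2\le\eta^2\sum_{r=1}^wW_r(F)\Big/\binom mr.\tag{5}$$
Taking $F$ to be the density of a point mass shows that $|h|\le\eta\sqrt w$ everywhere.

*Step 2: The tails of $h$.* Let $E$ be an event of probability $e^{-\ell}$, where $\ell\le m/20$, and let $F=e^\ell\mathbf 1_E$. By (1) with $\rho=r/(r+2\ell)$,
$$W_r(F)\le\rho^{-r}e^{2\rho\ell}\le\big(e(r+2\ell)/r\big)^r.$$
We have $\binom mr\ge(m/r)^r$, and $e(r+2\ell)/m\le1/2$ for $r\le w$. So (5) gives
$$\mathbb E[h\mid E]^2\le\eta^2\sum_{r\ge1}\frac{e(r+2\ell)}m\,2^{1-r}\le\frac{11\eta^2(1+\ell)}m.$$

Let $Z=\sqrt m\,h/\eta$, and take $E=\{Z\ge y\}$ or $E=\{Z\le-y\}$, where $y\ge0$. Then either $\ell>m/20$ or $y^2\le11(1+\ell)$. Consequently
$$\Pr[|Z|\ge y]\le2e^{1-y^2/11}\qquad(0\le y\le\sqrt m/2).\tag{6}$$

*Step 3: The $p$th moment.* For $x\ge-1$ and $p\ge2$, Taylor's theorem gives
$$(1+x)^p\le1+px+\tfrac12p^2x^2(1+|x|)^p.$$
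Apply this with $x=h/\gamma$, and put $b=2p\eta/\sqrt m$. Since $\mathbb Eh=0$,
$$\mathbb EG^p\le\gamma^p\Big(1+\tfrac12b^2\,\mathbb E\big[Z^2(1+2|h|)^p\big]\Big).$$

We have $(1+2|h|)^p\le e^{b|Z|}\le e^{6b^2+Z^2/24}$. By (6), the region $|Z|\le\sqrt m/2$ thus contributes at most $Ce^{6b^2}$ to the last expectation. By (6) and the bound $|h|\le\eta\sqrt w$, the remaining region contributes at most
$$m^2(3\sqrt m)^p\cdot2e^{1-m/44}.$$
This is at most 1 when $m$ is large and the constant in $K=cm/\ln m$ is small. Altogether,
$$\mathbb EG^p\le\gamma^p\big(1+Cb^2e^{6b^2}\big)\le\exp\Big(-\frac{p\eta^2}2+\frac{Cp^2\eta^2}m\Big)\le1,$$
where the last step holds because $p/m$ is small. □

## Appendix B. Proof of Lemma 6.4

Rescale so that $\mathcal H$ has mean 0 and variance 1. We use three known facts.

- Such a logconcave density satisfies $\mathcal H(y)\le Ce^{-c|y|}$ (see [19, Section 5]).
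- Linear images of logconcave distributions are logconcave (see [19, Section 5]).
- Suppose that a random vector has independent coordinates with densities at most $M$. Then its orthogonal projection onto any $t$-dimensional subspace has density at most $(CM)^t$ [24].

Put $D=T+\ln(1/\delta)$, so that $\tau D$ is small. Orthonormalize the queries in the order in which they are posed. After $t$ rounds this gives a $t\times n$ matrix $O$ with orthonormal rows, whose columns satisfy $|o_j|^2\le\tau$. The answers are equivalent to $z=OX$. The vector $z$ determines the queries one after another, so it determines $O=O(z)$. The posterior is the prior conditioned on $OX=z$.

*Step 1: The answers are not too large.* Fix such a matrix $O$, and let $g_O$ be the density of $OX$. For $|\theta|=\sqrt D$, tilt the density of $x_j$ by the factor $e^{\langle\theta,o_j\rangle y}$.

Since $|\langle\theta,o_j\rangle|\le\sqrt{\tau D}$ is small, each tilted density is at most $C$. Its normalizing constant lies between 1 and $\exp(C\langle\theta,o_j\rangle^2)$, so the product of these constants is at most $e^{CD}$. The third fact gives $g_O(z)e^{\langle\theta,z\rangle}\le C^te^{CD}$. Optimizing over $\theta$,
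$$g_O(z)\le\exp(CD-\sqrt D\,|z|)\quad\text{almost everywhere}.$$

Under the adaptive strategy, on the event that $t$ queries are posed, $z$ has density $g_{O(z)}(z)$. It therefore obeys the same bound. Let $r=C_1\sqrt D$, for a large absolute constant $C_1$. Since $\sqrt D\,|z|\ge\|z\|_1$,
$$\Pr[|z|>r]\le e^{CD-C_1D/2}\int_{\mathbb R^t}e^{-\|z\|_1/2}\,dz=4^te^{CD-C_1D/2}\le e^{-2D}.$$
Thus $|z|\le r$ in every round, except with probability $Te^{-2D}\le\delta$.

*Step 2: The likelihood varies slowly.* Fix $O$ and an index $i$. Let $O'$ be $O$ without column $i$, and let $g$ be the logconcave density of $\sum_{j\ne i}x_jo_j$. We have $\frac12I\preceq O'O'^\top\preceq I$. The third fact gives $\ln g\le CD$.

For a lower bound, let $|z'|\le3r$ and put $\zeta=O'^\top(O'O'^\top)^{-1}z'$. Then $O'\zeta=z'$ and $|\zeta|^2\le2|z'|^2$. Each $|\zeta_j|$ is at most $2\sqrt\tau\,|z'|$, which is small.

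Let $y_0$ be the median of $\mathcal H$, and put
$$\psi(y)=\operatorname{sign}(y-y_0)\big/\mathbb E_{\mathcal H}|y-y_0|.$$
Since $\mathcal H\le C$, we have $|\psi|\le C$. Also $\mathbb E_{\mathcal H}\psi=0$ and $\mathbb E_{\mathcal H}[y\psi]=1$.

For $j\ne i$, draw independent $x'_j$ with densities $\mathcal H\cdot(1+\zeta_j\psi)$. Each $x_j'$ has mean $\zeta_j$ and variance at most 2. Its relative entropy from $\mathcal H$ is at most its $\chi^2$-divergence, which is at most $C\zeta_j^2$.

The vector $Z'=\sum_{j\ne i}x_j'o_j$ thus has mean $z'$ and covariance at most $2I$. Its differential entropy $\mathrm h(Z')$ is at most $\frac t2\ln(4\pi e)$. By data processing, $\mathrm{KL}(Z'\|g)\le C|z'|^2$. Jensen's inequality for the concave function $\ln g$ now gives
$$\ln g(z')\ge\mathbb E\ln g(Z')=-\mathrm h(Z')-\mathrm{KL}(Z'\|g)\ge-CD.$$

So $|\ln g|\le CD$ on the ball of radius $3r$. Being concave, $\ln g$ is Lipschitz on the ball of radius $2r$, with constant $2CD/r=O(\sqrt D)$.

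*Step 3: The posterior is safe.* Let $|z|\le r$. The posterior density of $x_i$ is proportional to $\mathcal H(y)e^{\ell(y)}$, where
$$\ell(y)=\ln g(z-yo_i)-\ln g(z).$$
By Step 2, $|\ell(y)|\le\alpha|y|$ for $|y|\le r/\sqrt\tau$, where $\alpha=C\sqrt{\tau D}$. Since $\ell$ is concave and $\ell(0)=0$, the upper bound $\ell(y)\le\alpha|y|$ holds for all $y$. Therefore
$$\mathbb E_{\mathcal H}|e^\ell-1|\le\mathbb E_{\mathcal H}\big[e^{\alpha|y|}-1\big]+\Pr_{\mathcal H}\big[|y|>r/\sqrt\tau\big]\le C\sqrt{\tau D}\le\lambda\beta/4.$$

For an interval $I$ of prior mass at least $\beta$, the ratio of posterior to prior is $\mathbb E_{\mathcal H}[e^\ell\mid I]/\mathbb E_{\mathcal H}[e^\ell]$. The numerator and the denominator both lie within $\lambda/4$ of 1. As $\lambda\le1$, the ratio lies in $[1/(1+\lambda),1+\lambda]$. □
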